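# Regret Minimization via Incremental Saddle Point Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The decision-estimation coefficient (DEC) bounds worst-case regret by the value of a min-max program. Algorithms that attain this bound solve the program repeatedly, and for a decision set $\Pi$ and a model class $\mathcal M$ it takes $|\Pi||\mathcal M|$ operations just to write it down. We show that the program never has to be solved. For every finite problem, including those with unobserved rewards, an incremental algorithm with $O(|\Pi|+|\mathcal M|)$ operations per round attains the regret given by the average-constrained Hellinger DEC, at all horizons. The guarantee holds in expectation and with high probability, and it avoids the factor $\log n$ in the bound for Anytime-E2D. A query lower bound shows that the cost is optimal up to a factor $\log|\mathcal M|$. When rewards are observed, a variant with the same cost attains the regret given by the constrained DEC.

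## 1 Introduction

To keep its regret small, a learner has to weigh the reward of a decision against what the decision reveals. Optimism and posterior sampling do this cheaply, but they overlook decisions that are informative and never optimal. Methods that optimize the trade-off explicitly apply to arbitrary feedback structures, at the price of a min-max program in every round. We ask how much of this computation is necessary.

In the formal problem, each model $f\in\mathcal M$ assigns a reward $r_f(\pi)$ and an observation distribution $M_f(\pi)$ to each decision $\pi\in\Pi$. In round $t$ the learner chooses $\pi_t$ and sees $y_t\sim M_{f^*}(\pi_t)$, where $f^*\in\mathcal M$ is unknown. The expected regret $R_n$ is the reward lost in $n$ rounds relative to the best decision for $f^*$.

Kirschner et al. (2023) introduced the average-constrained DEC, $\mathrm{dec}^{ac}_\epsilon$, and the algorithm Anytime-E2D. In its worst-case form, their main theorem states that
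$$
R_n\le \max_{t\le n}\Big\{\frac{\mathrm{dec}^{ac}_{\epsilon_t}}{\epsilon_t^2}\Big\}\Big(\sum_{t=1}^n\epsilon_t^2+\mathrm{Est}_n\Big), \tag{1}
$$
where $\mathrm{Est}_n$ is the cumulative estimation error. For a finite class, $\mathrm{Est}_n\le\log|\mathcal M|$, and their anytime schedule $\epsilon_t^2=\log|\mathcal M|/t$ gives
$$
R_n\le (2+\log n)\; n\,\mathrm{dec}^{ac}_{\sqrt{\log|\mathcal M|/n}}. \tag{2}
$$
Each round builds matrices of size $|\Pi|\times|\mathcal M|$ and solves a family of linear programs. The authors regard the product $|\Pi||\mathcal M|$ as hard to avoid without further assumptions, and they leave the design of an incremental method open.

**Contributions.** We give an incremental algorithm that uses $O(|\Pi|+|\mathcal M|)$ operations per round and satisfies
$$
R_n=O\Big(n\,\mathrm{dec}^{ac}_{\sqrt{\log|\mathcal M|/n}}+\log|\mathcal M|\Big)\qquad\text{for all } n
$$
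(Theorem 1). It needs no structural assumption, no preprocessing, and no knowledge of the horizon or the DEC. We work with the Hellinger distance, and show that the result also recovers the KL version of (2) (Lemma 6). For observed rewards, we obtain a bound in terms of the constrained DEC at the same cost (Theorem 2). Finally, we determine the worst-case trade-off between regret and computation for smaller budgets, up to a factor $\log|\mathcal M|$ (Corollary 1 and Theorem 3).

### 1.1 Related Work

The DEC and the Estimation-To-Decisions (E2D) algorithm are due to Foster et al. (2021). Chen et al. (2022) combine E2D with a tempered posterior and randomized reference models, as we do. Foster et al. (2023) prove sharper bounds through the constrained DEC, whose defining program is not convex. Xu and Zeevi (2023), Chen et al. (2024) and Chen and Rakhlin (2025) refine the estimation term and extend the setting. For their general DEC guarantees, all of these works assume access to the solution of an optimization problem over decisions and models.

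Cheaper methods are known in special cases. There are explicit exploration rules for contextual bandits (Foster and Rakhlin, 2020) and for observable contextual partial monitoring games (Balagopalan et al., 2026). Optimistic posterior sampling (Zhang, 2022; Agarwal and Zhang, 2022) needs no saddle point, but it is governed by the decoupling coefficient, which can be much larger than the DEC.

Closest in spirit is the work of Degenne et al. (2020), who replace a saddle-point solver by online learners in structured bandits. Their target is the asymptotic instance-dependent bound, where the game converges to a fixed limit. In the worst-case regime the game keeps changing, and controlling this change is our main task. The sublinear-time method of Grigoriadis and Khachiyan (1995) solves a fixed game to accuracy $\gamma$ in time $\tilde O((|\Pi|+|\mathcal M|)/\gamma^2)$. E2D needs $\gamma\approx\log|\mathcal M|/n$, so calling this method in every round has a cost that grows polynomially with $n$.

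Several of our tools are borrowed. These are tempered posteriors (Zhang, 2006), the Prod update (Cesa-Bianchi et al., 2007), the robustness of medians in metric spaces (Minsker, 2015; Hsu and Sabato, 2016), tournaments that spend more effort near the root (Feige et al., 1994), and sparse strategies obtained by sampling (Lipton and Young, 1994).

## 2 Setting

Let $K=|\Pi|\ge2$ and $N=|\mathcal M|\ge 2$ be finite, and write $\mathscr P(\cdot)$ for the set of distributions on a set. With $r_g^*=\max_\pi r_g(\pi)$, the gaps are $\Delta(\pi,g)=r_g^*-r_g(\pi)$. We assume that they lie in $[0,1]$. The regret is
$$
\mathrm{Reg}_n=\sum_{t=1}^n\Delta(\pi_t,f^*),\qquad R_n=\mathbb E[\mathrm{Reg}_n].
$$
Rewards need not be observed. The $\sigma$-algebra $\mathcal F_t$ contains everything up to the end of round $t$, including the learner's randomness.

Let $p_g(\cdot|\pi)$ be the density of $M_g(\pi)$ with respect to a common measure. The squared Hellinger distance is
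$$
h(\pi,g,f)=\tfrac12\int\Big(\sqrt{p_g(y|\pi)}-\sqrt{p_f(y|\pi)}\Big)^2dy=1-\int\sqrt{p_g(y|\pi)\,p_f(y|\pi)}\,dy\in[0,1].
$$
An *operation* is an elementary operation on real numbers, the draw of a uniform random number, or one evaluation of $\Delta(\pi,g)$, $p_g(y|\pi)$ or $h(\pi,g,f)$.

**Example 1 (Gaussian feedback).** If the distributions $M_g(\pi)$ are Gaussian with a covariance that does not depend on $g$, then $h=1-\exp(-D_{\mathrm{KL}}/4)$. This covers linear bandits with side-observations over a finite parameter set.

**Example 2 (Simulators).** If $y$ is drawn from $\frac12(M_g(\pi)+M_f(\pi))$, then $(\sqrt{p_g}-\sqrt{p_f})^2/(p_g+p_f)$, evaluated at $y$, lies in $[0,1]$ and has mean $h(\pi,g,f)$. Our proofs apply unchanged if the algorithm replaces each evaluation of $h$ by a fresh estimate of this form.

## 3 Regret Minimization via Incremental Saddle-Point Optimization

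Our reference models are distributions $w\in\mathscr P(\mathcal M)$, with information function
$$
I_w(\pi,g)=\sum_f w_f\,h(\pi,g,f).
$$
We treat $\Delta$ and $I_w$ as $K\times N$ matrices, $\mu\in\mathscr P(\Pi)$ as a row vector and $\nu\in\mathbb R^{\mathcal M}$ as a column vector. Standard basis vectors are written $e_\pi$ and $e_g$.

### 3.1 The Decision-Estimation Coefficient

For a nonempty set $\mathcal M'\subseteq\mathcal M$, the offset DEC is
$$
\mathrm{dec}^o_\lambda(w;\mathcal M')=\min_{\mu\in\mathscr P(\Pi)}\max_{g\in\mathcal M'}\ \mu\Delta e_g-\lambda\,\mu I_we_g .
$$
We omit $\mathcal M'$ when it equals $\mathcal M$. The average-constrained DEC is
$$
\mathrm{dec}^{ac}_\epsilon(w)=\inf_{\mu}\max_{\nu\ge0,\ \|\nu\|_1\le1}\{\mu\Delta\nu:\mu I_w\nu\le\epsilon^2\}=\inf_{\lambda>0}\big\{[\mathrm{dec}^o_\lambda(w)]_++\lambda\epsilon^2\big\}, \tag{3}
$$
where the second equality is linear programming duality for fixed $\mu$. We set $\mathrm{dec}^{ac}_\epsilon=\sup_w\mathrm{dec}^{ac}_\epsilon(w)$.

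For $w=e_f$, any missing mass of $\nu$ can be placed on $f$, so (3) is the definition of Kirschner et al. (2023) with the Hellinger distance. General $w$ are needed in (2) as well, because the estimator with $\mathrm{Est}_n\le\log N$ is a mixture. The positive part in (3) preserves the nonnegativity that the proof of (1) uses. By convexity, $I_w$ is at least the squared Hellinger distance to the mixture $M_w=\sum_fw_fM_f$, so using $M_w$ as the reference could only increase the coefficient.

By (3), $\mathrm{dec}^{ac}_\epsilon$ is nondecreasing in $\epsilon$ and $\mathrm{dec}^{ac}_\epsilon/\epsilon^2$ is nonincreasing. Moreover,
$$
\mathrm{dec}^o_\lambda(w)\le \mathrm{dec}^{ac}_\epsilon\qquad\text{for all } w\text{ and all }\lambda>\mathrm{dec}^{ac}_\epsilon/\epsilon^2. \tag{4}
$$
Indeed, near-minimizers in (3) are smaller than such a $\lambda$, and the offset DEC is nonincreasing in its multiplier.

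The minimizing $\mu$ can change abruptly with the reference. Our first observation is that, after a constant change of the multiplier, one distribution serves a whole ball of references of constant radius.

**Lemma 1.** For every $\bar\rho\in\mathscr P(\mathcal M)$, $\lambda\ge0$ and nonempty $\mathcal M'\subseteq\mathcal M$, there is $\mu^*\in\mathscr P(\Pi)$ such that
$$
\mu^*\Delta e_g-16\lambda\,\mu^*I_\rho e_g\le\sup_w\mathrm{dec}^o_\lambda(w;\mathcal M')
$$
for all $g\in\mathcal M'$ and all $\rho\in\mathscr P(\mathcal M)$ with $\|\rho-\bar\rho\|_{\mathrm{TV}}\le1/4$.

The proof, in Appendix C.1, is a fixed-point argument. The algorithm only competes with $\mu^*$ and never computes it.

### 3.2 Incremental Estimation-To-Decisions (Incremental-E2D)

Algorithm 1 has three parts. The estimator is a tempered posterior $\rho_t$, stored together with an earlier value $\bar\rho$ that we call the *anchor*. The max-player holds weights $W$ and bets on models whose gap is large relative to their information. If its total weight grows too much, the multiplier $\lambda_t$ is doubled. The min-player is a tree of two-action learners.

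> **Algorithm 1: Incremental-E2D**
>
> **Input:** $\beta\ge\log(4N)$. Set $\lambda_1=1$ and $W(g)=1/N$ for all $g$. Let $\rho_1=\bar\rho$ be uniform, and reset the tree.
>
> For $t=1,2,\dots$:
> 1. Set $\nu_t=W/\|W\|_1$ and obtain $\mu_t$ from Algorithm 2.
> 2. Draw $\pi_t\sim\mu_t$ and $\hat f_t\sim\rho_t$ independently. Play $\pi_t$ and observe $y_t$.
> 3. Set $\rho_{t+1}(f)\propto\rho_t(f)\,p_f(y_t|\pi_t)^{1/4}$.
> 4. Multiply each $W(g)$ by $1+x_t(g)/2$, where $x_t(g)=\Delta(\pi_t,g)/\lambda_t-h(\pi_t,g,\hat f_t)$.
> 5. If $\|\rho_{t+1}-\bar\rho\|_{\mathrm{TV}}>1/4$, move the anchor to $\rho_{t+1}$ and reset the tree.
> 6. If $\|W\|_1>e^{8\beta}$, set $\lambda_{t+1}=2\lambda_t$, set all weights to $1/N$ and reset the tree. Otherwise set $\lambda_{t+1}=\lambda_t$.

The tree is a complete binary tree of height $J=\lceil\log_2K\rceil$. Its leaves have height $0$ and are labeled by the decisions, with repetitions if necessary. Each internal node $v$ stores a distribution $q_v$ on its two children. A reset makes every $q_v$ uniform, and otherwise $q_v$ is carried from one round to the next. Define
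$$
\theta_j=\frac1{j+2},\qquad \eta_j=\frac1{6(j+1)(j+2)},\qquad m_j=3(j+1)^2(j+2)^2 .
$$

> **Algorithm 2: The min-player in round $t$**
>
> For a leaf $v$ with label $\pi$, let $\mu_{t,v}=e_\pi$. Then, for $j=1,\dots,J$ and each node $v$ of height $j$:
> 1. Repeat the following $m_j$ times, with $\theta=\theta_j+3\eta_j$. Independently draw $g\sim\nu_t$, $f\sim\rho_t$, and $\pi_c\sim\mu_{t,c}$ for both children $c$. Set
> $$\hat\ell_c=(1+\theta)\,\Delta(\pi_c,g)/\lambda_t-(1-\theta)\,h(\pi_c,g,f)$$
> and update $q_v(c)\propto q_v(c)\exp(-\eta_j\hat\ell_c)$.
> 2. Let $\bar q_v$ be the average of the $m_j$ values that $q_v$ had just before these updates. Let $\mu_{t,v}=\sum_c\bar q_v(c)\,\mu_{t,c}$.
>
> Return $\mu_t=\mu_{t,\mathrm{root}}$.

The distributions $\mu_{t,v}$ are not stored. To sample from one, we walk down from $v$ according to $\bar q$. We can now state the main result.

**Theorem 1.** Algorithm 1 uses $O(K+N)$ memory and $O(K+N)$ operations in every round. There is an absolute constant $C$ such that, for every $f^*\in\mathcal M$ and $n\ge1$,
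$$
R_n\le C\Big(n\,\mathrm{dec}^{ac}_{\sqrt{\beta/n}}+\beta\Big). \tag{5}
$$
For each $n$, the same bound holds for $\mathrm{Reg}_n$ with probability at least $1-4e^{-\beta}$.

Slowing the algorithm down gives a guarantee for any smaller budget.

**Corollary 1.** Let $Q\ge1$ and $s=\lceil (K+N)/Q\rceil$. There is an algorithm with $O(Q)$ operations per round such that, for all $n$,
$$
R_n\le 2C\Big(n\,\mathrm{dec}^{ac}_{\sqrt{s\beta/n}}+s\beta\Big).
$$

With $\beta=\log(4N)$, the bound (5) is that of E2D tuned for the horizon $n$, up to a constant factor and the additive term. That term is dominated whenever $\mathrm{dec}^{ac}_\epsilon\ge\epsilon^2$ at $\epsilon^2=\beta/n$. For example, if $\mathrm{dec}^{ac}_\epsilon\le\epsilon\sqrt d$ with $d\ge1$, we obtain $R_n=O(\sqrt{dn\log N})$, whereas (2) gives $O(\sqrt{dn\log N}\,\log n)$. With unlimited computation, restarts could also remove this logarithm. The main content of Theorem 1 is that the bound is reached at linear cost.

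The proof uses one lemma for each part of the algorithm. An *epoch* is a maximal run of rounds with the same multiplier. A *segment* is a maximal run of rounds not interrupted by a reset of the tree. Within a segment the multiplier and the anchor are fixed, and $\|\rho_t-\bar\rho\|_{\mathrm{TV}}\le1/4$. Let $S_n$ be the number of anchor moves in the first $n$ rounds, and let
$$
E_n(g)=\sum_{t=1}^nh(\pi_t,g,\hat f_t).
$$

**Lemma 2 (Estimator).** However the decisions are chosen, $\mathbb E\,e^{E_n(f^*)/2}\le N^2$ and $\mathbb E\,e^{S_n/5}\le N^2$.

Thus the anchor moves only $O(\log N)$ times, whatever the horizon.

**Lemma 3 (Max-player).** On every sample path, and for all $g\in\mathcal M$ and $n\ge1$,
$$
\sum_{t=1}^n\Delta(\pi_t,g)\le\lambda_n\big(45\beta+2E_n(g)\big).
$$

For the min-player, define the losses
$$
\ell_t^\theta(\mu)=(1+\theta)\,\mu\Delta\nu_t/\lambda_t-(1-\theta)\,\mu I_{\rho_t}\nu_t ,
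$$
which are linear in $\mu$ and nondecreasing in $\theta$.

**Lemma 4 (Min-player).** Condition on a history after which a segment starts in round $s\le n$. Let $\tau$ be the minimum of $n$ and the last round of this segment. For every $\mu^*\in\mathscr P(\Pi)$,
$$
\mathbb E\Big[\exp\sum_{t=s}^\tau\big(\ell_t^0(\mu_t)-\ell_t^{1/2}(\mu^*)\big)\,\Big|\,\mathcal F_{s-1}\Big]\le2 .
$$

A single exponential weights learner on $\Pi$ would have $K$ in place of $2$, which would multiply the estimation term by $\log K$. The tree avoids this loss at no more than linear cost.

Lemma 2 is proved in Appendix A, and Lemmas 3 and 4 in Appendix B. By Lemma 3, it remains to control the multiplier.

**Lemma 5.** Fix $n$, numbers $D_1,\dots,D_n\ge0$, and $\lambda^*\ge\max\{1,48\beta^{-1}\sum_tD_t\}$. Suppose that each segment with multiplier $\lambda>\lambda^*$ admits a distribution $\mu^*$, determined by the history before the segment, such that
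$$
\mu^*\Delta\nu_t-\tfrac\lambda3\,\mu^*I_{\rho_t}\nu_t\le D_t \tag{6}
$$
in all of its rounds $t\le n$. Then $\mathbb P(\lambda_n>2^k\lambda^*)\le3e^{-k\beta}$ for every integer $k\ge1$.

*Proof.* Let $\mathcal T$ be the set of rounds $t\le n$ in the first $k$ epochs whose multiplier exceeds $\lambda^*$. It consists of $S'\le S_n+k$ segments, the last possibly cut off at $n$. Whether a segment belongs to $\mathcal T$ is known when it starts. Write $G_t=1+\frac12\sum_g\nu_t(g)x_t(g)$ for the factor by which step 4 multiplies $\|W\|_1$, and define
$$
\xi=\sum_{t\in\mathcal T}\Big(\log G_t-\tfrac12\ell^0_t(\mu_t)\Big),\qquad
\zeta=\sum_{t\in\mathcal T}\Big(\ell^0_t(\mu_t)-\frac{3D_t}{2\lambda^*}\Big)-S'\log2 .
$$
We have $\mathbb E[G_t\mid\mathcal F_{t-1},\mu_t]=1+\frac12\ell_t^0(\mu_t)\le\exp(\frac12\ell_t^0(\mu_t))$, so $\mathbb Ee^\xi\le1$. By (6), $\ell_t^{1/2}(\mu^*)\le3D_t/(2\lambda^*)$ for $t\in\mathcal T$. Applying Lemma 4 to one segment after another gives $\mathbb Ee^\zeta\le1$.

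By Markov's inequality and Lemma 2, with probability at least $1-3e^{-k\beta}$,
$$
\xi\le k\beta,\qquad \zeta\le k\beta,\qquad S_n\le10\log N+5k\beta\le15k\beta .
$$
Since $\beta>2$, this event implies $S'\le15.5\,k\beta$. Also $\sum_t3D_t/(2\lambda^*)\le\beta/32$. Therefore
$$
\sum_{t\in\mathcal T}\log G_t\le\xi+\tfrac12\big(\zeta+\beta/32+S'\log2\big)\le7k\beta. \tag{7}
$$
On the other hand, the first multiplier above $\lambda^*$ is at most $2\lambda^*$. So if $\lambda_n>2^k\lambda^*$, all $k$ epochs were completed before round $n$. Each of them multiplied $\|W\|_1$ by more than $e^{8\beta}$, which contradicts (7). ∎

*Proof of Theorem 1.* The operations are counted in Section 3.4. Let $\epsilon^2=\beta/n$, $D=\mathrm{dec}^{ac}_\epsilon$ and $\lambda^*=\max\{1,48nD/\beta\}$.

Consider a segment with multiplier $\lambda>\lambda^*$. By (4), $\sup_w\mathrm{dec}^o_{\lambda/48}(w)\le D$. Lemma 1, applied to the anchor and the multiplier $\lambda/48$, gives (6) with $D_t=D$. Hence Lemma 5 applies.

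With probability at least $1-4e^{-\beta}$, Lemmas 5 and 2 give $\lambda_n\le2\lambda^*$ and $E_n(f^*)\le4\log N+2\beta\le6\beta$. On this event, Lemma 3 yields $\mathrm{Reg}_n\le114\lambda^*\beta$.

For the expectation, Lemma 5 and $e^\beta\ge8$ give
$$
\mathbb E[\lambda_n^2]\le(\lambda^*)^2\Big(4+\sum_{k\ge1}4^{k+1}\cdot3\cdot8^{-k}\Big)=16(\lambda^*)^2 .
$$
Lemma 2 gives $\mathbb P(E_n(f^*)>4\log N+2x)\le e^{-x}$, so $\mathbb E[E_n(f^*)^2]^{1/2}\le4\log N+2\sqrt2\le4\beta$. By Lemma 3 and Cauchy–Schwarz,
$$
R_n\le4\lambda^*(45\beta+8\beta)=212\max\{\beta,48nD\}.\qquad ∎
$$

*Proof of Corollary 1.* Divide time into batches of $s$ rounds, numbered from $0$. In batch $0$, play arbitrarily while computing $\pi_1$. In batch $i\ge1$, repeat the $i$-th decision of Algorithm 1, pass it the first observation, and spread the computation of the next decision over the batch.

At most $n'\le n/s$ batches with $i\ge1$ begin by round $n$. The regret is thus at most $s$ plus $s$ times the regret of Algorithm 1 after $n'$ rounds. The claim follows because $x\mapsto x\,\mathrm{dec}^{ac}_{\sqrt{\beta/x}}$ is nondecreasing. ∎

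### 3.3 Certifying Upper Bounds

**Upper Bounds via the KL Divergence.** Kirschner et al. (2023) state their results for the KL divergence, which can give a smaller coefficient. Let $\mathrm{dec}^{\mathrm{KL}}_\epsilon$ be defined like $\mathrm{dec}^{ac}_\epsilon$, with $I_w(\pi,g)$ replaced by $D_{\mathrm{KL}}(M_g(\pi)\|M_w(\pi))$ and with $0\cdot\infty=0$. Both (3) and (4) remain valid for this version.

**Lemma 6.** Let $\epsilon>0$.

1. If $D_{\mathrm{KL}}(M_g(\pi)\|M_f(\pi))\le\kappa\,h(\pi,g,f)$ for all $\pi,g,f$, then $\mathrm{dec}^{ac}_\epsilon\le\mathrm{dec}^{\mathrm{KL}}_{\epsilon\sqrt\kappa}$.
2. Without any assumption, $\mathrm{dec}^{ac}_\epsilon\le50\,\mathrm{dec}^{\mathrm{KL}}_{\epsilon\sqrt L}+2\epsilon^2$, where $L=2+\log\lceil\epsilon^{-2}\log(3K)\rceil$.

The proof is in Appendix C.2. In Example 1, the first part holds with $\kappa=4+\max D_{\mathrm{KL}}$. When $\kappa$ is constant, (5) therefore holds for the KL coefficient too. In general, with $\epsilon^2=\beta/n$,
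$$
R_n=O\big(n\,\mathrm{dec}^{\mathrm{KL}}_{\epsilon\sqrt L}+\beta\big)=O\big(L\,n\,\mathrm{dec}^{\mathrm{KL}}_{\epsilon}+\beta\big).
$$
For $n\ge\max\{2,\log K\}$ we have $L=O(\log n)$. So Algorithm 1 recovers the KL version of (2) on every finite problem, up to a constant factor and the additive $\beta$. If $\mathrm{dec}^{\mathrm{KL}}_\epsilon$ is proportional to $\epsilon$, the first expression improves on (2) by a factor of order $\sqrt{\log n}$.

**Upper Bounds via the Constrained DEC.** More can be said when the observations are informative about the rewards.

**Assumption 1.** For all $\pi,g,f$, we have $|r_g(\pi)-r_f(\pi)|\le\sqrt{2h(\pi,g,f)}$.

This holds if the reward is the mean of a known $[0,1]$-valued function of the observation. Let $r_w=\sum_fw_fr_f$ and $r_w^*=\max_\pi r_w(\pi)$. The constrained DEC is
$$
\mathrm{dec}^c_\epsilon=\sup_w\inf_\mu\ \max\Big(\{r_w^*-\mu r_w\}\cup\{\mu\Delta e_g:\ g\in\mathcal M,\ \mu I_we_g\le\epsilon^2\}\Big).
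$$
By convexity, it is at most the coefficient of Foster et al. (2023) at radius $\sqrt2\epsilon$, where the factor comes from the normalization of $h$.

We make two changes to Algorithm 1.

- Directly after step 4, *discard* every model $g$ with $E_t(g)>6\beta$. Its weight is zero from then on, also after resets. If no model remains, the current segment ends, the multiplier is frozen, and later decisions are arbitrary.
- Reset the tree also after each round $t$ that is a power of two.

**Theorem 2.** The modified algorithm uses $O(K+N)$ operations per round. Under Assumption 1, there is an absolute constant $C$ such that, for every $f^*$ and every $n\le e^\beta/2$,
$$
R_n\le C\Big(\sum_{t=1}^n\mathrm{dec}^c_{300\sqrt{\beta/t}}+\sqrt{n\beta}\Big).
$$
The same bound holds for $\mathrm{Reg}_n$ with probability at least $1-4e^{-\beta}$.

The proof is in Appendix C.3. The choice $\beta=\log(4Nn)$ covers all horizons up to $n$.

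Theorem 2 needs no growth condition on the DEC. If $\mathrm{dec}^c_\epsilon/\epsilon^2$ is nonincreasing, the sum is at most $(1+\log n)\,n\,\mathrm{dec}^c_{300\sqrt{\beta/n}}$, which is the form of the guarantee for E2D$^+$ (Foster et al., 2023). If $\mathrm{dec}^c_\epsilon/\epsilon^p$ is nonincreasing for some $p\in(0,2)$, the factor $1+\log n$ improves to $2/(2-p)$. Neither case requires solving the non-convex program that defines $\mathrm{dec}^c_\epsilon$.

### 3.4 Computational Aspects

Steps 3 to 6 of Algorithm 1 take $O(N)$ operations, and a reset of the tree takes $O(K)$. Maintaining the sums $E_t(g)$ for Theorem 2 adds $O(N)$. In each round we build alias tables for $\nu_t$ and $\rho_t$ in $O(N)$ operations, after which one sample costs $O(1)$ (Vose, 1991). A step at height $j$ of the tree then costs $O(j)$. The cost of Algorithm 2 is therefore of order
$$
\sum_{j=1}^J2^{J-j}m_j\,j\le2K\sum_{j\ge1}2^{-j}m_j\,j=O(K).
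$$
This completes the proof of Theorem 1.

For the lower bound we allow a stronger algorithm. It knows the index sets $\Pi$ and $\mathcal M$, and a *query* $(\pi,g)$ returns $\Delta(\pi,g)$ together with the whole distribution $M_g(\pi)$. All other computation is free. The algorithm has *budget* $Q$ if, for every $t$, it makes at most $Qt$ queries before choosing $\pi_t$. Each operation from Section 2 needs at most two queries.

**Theorem 3.** Let $K,N\ge2$ be even, and let $Q,n\ge1$. For every randomized algorithm with budget $Q$, there is a problem with $K$ decisions, $N$ models and $\mathrm{dec}^{ac}_\epsilon\le\min\{K,N\}\,\epsilon^2$ for all $\epsilon$, and a true model $f^*$, such that
$$
R_n\ge\frac14\min\Big\{n,\Big\lfloor\frac{KN}{16Q}\Big\rfloor\Big\}.
$$

The proof is in Appendix D. On these problems, Theorem 1 gives regret $O(\min\{K,N\}\log N)$ at all horizons. Any algorithm with the guarantee of Theorem 1 therefore needs
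$$
Q=\Omega\big((K+N)/\log N\big).
$$
For $Q\le K+N$, Corollary 1 gives regret $O(KN\log N/Q)$, which matches Theorem 3 up to a factor $\log N$. The theorem also shows in what sense the product $KN$ is unavoidable: a constant fraction of the entries may have to be read eventually. Algorithm 1 spreads this work over rounds whose regret the DEC bound already pays for.

## 4 Conclusion

On finite problems, the regret guarantees of E2D can be obtained with $O(|\Pi|+|\mathcal M|)$ operations per round. The reason is that the posterior travels a constant distance only $O(\log|\mathcal M|)$ times, and one sampling distribution suffices between two such moves.

Our analysis uses a specific estimator, whereas (1) allows any estimation oracle, and our constants are large and not optimized. It remains open whether the last factor $\log|\mathcal M|$ in the cost can be saved, and whether the KL coefficient can be attained at linear cost without the factor $L$. Extending the method to continuous classes that admit efficient sampling is another natural question.

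## A Online Density Estimation

*Proof of Lemma 2.* Almost surely $p_{f^*}(y_t|\pi_t)>0$, so we may define
$$
X_t(f)=\Big(\frac{p_f(y_t|\pi_t)}{p_{f^*}(y_t|\pi_t)}\Big)^{1/4},\qquad Z_t=\sum_f\rho_t(f)X_t(f).
$$
Then $\rho_{t+1}(f)=\rho_t(f)X_t(f)/Z_t$. Taking $f=f^*$ and using $\rho_{n+1}(f^*)\le1$ gives
$$
\prod_{t=1}^nZ_t\ge1/N. \tag{8}
$$
Let $\mathbb E_t$ denote expectation given $\mathcal F_{t-1}$ and $\pi_t$. By the definition of $h$, we have $\mathbb E_t[X_t(f)^2]=1-h(\pi_t,f^*,f)$.

*Estimation error.* Let $u_t=I_{\rho_t}(\pi_t,f^*)$. Jensen's inequality gives $\mathbb E_t[Z_t^2]\le1-u_t$. Since $e^{x/2}\le1+x$ on $[0,1]$, we also have $\mathbb E_t[e^{h(\pi_t,f^*,\hat f_t)/2}]\le1+u_t$. The variables $y_t$ and $\hat f_t$ are conditionally independent. Hence $e^{E_n(f^*)/2}\prod_{t\le n}Z_t^2$ is a supermartingale that starts at $1$, and (8) gives the first claim.

*Anchor moves.* Split the rounds $1,\dots,n$ into blocks that end at an anchor move or at round $n$. For a block $B$, let $\bar\rho_B$ be its anchor, which is the posterior in its first round. Let $Y_B(f)=\prod_{t\in B}X_t(f)$ and
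$$
U_n=\prod_B\sum_f\bar\rho_B(f)Y_B(f)^2,\qquad U_0=1.
$$
The ratio $U_t/U_{t-1}$ is a convex combination of the values $X_t(f)^2$ with $\mathcal F_{t-1}$-measurable weights. Hence $\mathbb E[U_n]\le1$.

The posterior after block $B$ is $\rho'=\bar\rho_BY_B/\prod_{t\in B}Z_t$. By Cauchy–Schwarz,
$$
\frac{\sum_f\bar\rho_B(f)Y_B(f)^2}{\prod_{t\in B}Z_t^2}=1+\chi^2(\rho'\|\bar\rho_B)\ge1+4\|\rho'-\bar\rho_B\|_{\mathrm{TV}}^2 .
$$
This is at least $1$ for every block, and at least $5/4$ for a block that ends in a move. With (8) we get $U_n\ge(5/4)^{S_n}N^{-2}$. The second claim follows from $\log(5/4)>1/5$. ∎

## B Regret of the Two Players

### B.1 Proof of Lemma 3

By concavity, $\log(1+x/2)$ is at least $x\log(3/2)$ on $[0,1]$ and at least $x\log2$ on $[-1,0]$. Hence, for $a,b\in[0,1]$,
$$
\log\big(1+(a-b)/2\big)\ge0.4\,a-0.7\,b .
$$
Fix an epoch with multiplier $\lambda\ge1$, and let sums run over its rounds $t\le n$. The weight $W(g)$ starts at $1/N$. It is at most $e^{8\beta}$ before each update, and so at most $\frac32e^{8\beta}$ afterwards. Therefore
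$$
\frac{0.4}\lambda\sum_t\Delta(\pi_t,g)-0.7\sum_th(\pi_t,g,\hat f_t)\le8\beta+\log(3N/2)\le9\beta .
$$
It follows that $\sum_t\Delta(\pi_t,g)\le22.5\lambda\beta+2\lambda\sum_th(\pi_t,g,\hat f_t)$. Now sum over the epochs. Their multipliers are at most $\lambda_n$ each and at most $2\lambda_n$ in total. ∎

### B.2 Proof of Lemma 4

*One step.* Fix a node $v$ of height $j$ and one of its children $c$. Consider one update in round $t$ that changes $q_v$ from $q$ to $q'$, and condition on everything before it. The distributions $\mu_{t,c'}$ of the two children are then fixed. We have
$$
\frac{q(c)}{q'(c)}=\sum_{c'}q(c')\exp\big(\eta_j(\hat\ell_c-\hat\ell_{c'})\big).
$$
Let $z_c=\Delta(\pi_c,g)/\lambda_t+h(\pi_c,g,f)$. Both losses lie in an interval of length $2$, and $|\hat\ell_c|\le\frac32z_c$. Thus $(\hat\ell_c-\hat\ell_{c'})^2\le3(z_c+z_{c'})$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
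$$
\frac{q(c)}{q'(c)}\le1+\eta_j(\hat\ell_c+3\eta_jz_c)-\eta_j\sum_{c'}q(c')(\hat\ell_{c'}-3\eta_jz_{c'}).
$$
Because $\theta_{j-1}=\theta_j+6\eta_j$, the two expressions in parentheses have means $\ell_t^{\theta_{j-1}}(\mu_{t,c})$ and $\ell_t^{\theta_j}(\mu_{t,c'})$. By $1+x\le e^x$, the variable
$$
\frac{q(c)}{q'(c)}\exp\Big(\eta_j\sum_{c'}q(c')\,\ell_t^{\theta_j}(\mu_{t,c'})-\eta_j\,\ell_t^{\theta_{j-1}}(\mu_{t,c})\Big)
$$
has conditional mean at most $1$.

*One edge.* Multiply these variables over all updates of $v$ in rounds $s,\dots,\tau$. By optional stopping, the product has mean at most $1$ given $\mathcal F_{s-1}$. The ratios $q(c)/q'(c)$ telescope to a number that is at least $1/2$. Define
$$
\Gamma_{v,c}=\sum_{t=s}^\tau\big(\ell_t^{\theta_j}(\mu_{t,v})-\ell_t^{\theta_{j-1}}(\mu_{t,c})\big),\qquad\omega_j=\frac1{\eta_jm_j}=\frac2{(j+1)(j+2)} .
$$
By linearity and the definition of $\bar q_v$, the exponents add up to $\Gamma_{v,c}/\omega_j$. Hence $\mathbb E[e^{\Gamma_{v,c}/\omega_j}\mid\mathcal F_{s-1}]\le2$.

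*One path.* Let $v_0,\dots,v_J$ be the path from a leaf labeled $\pi$ to the root. Since $\theta_0=1/2$ and $\theta_J>0$,
$$
\sum_{t=s}^\tau\big(\ell_t^0(\mu_t)-\ell_t^{1/2}(e_\pi)\big)\le\sum_{j=1}^J\Gamma_{v_j,v_{j-1}} .
$$
We have $\sum_{j=1}^J\omega_j\le1$. By convexity, the exponential of the right-hand side is at most
$$
\sum_j\omega_j\,e^{\Gamma_{v_j,v_{j-1}}/\omega_j}+1-\sum_j\omega_j ,
$$
whose conditional mean is at most $2$. This proves the lemma for $\mu^*=e_\pi$. The general case follows from Jensen's inequality, by averaging over $\pi\sim\mu^*$. ∎

## C Relations Between the Coefficients

### C.1 Proof of Lemma 1

For $\mu\in\mathscr P(\Pi)$, the function $d_\mu(f,g)=(\sum_\pi\mu_\pi h(\pi,f,g))^{1/2}$ is a pseudometric on $\mathcal M$. On $\mathscr P(\Pi)\times\mathscr P(\mathcal M)$, define
$$
F_1(\mu,w)=\max_{g\in\mathcal M'}\ \mu\Delta e_g-\lambda\mu I_we_g,\qquad F_2(\mu,w)=\sum_{f,f'}w_f\,\bar\rho_{f'}\,d_\mu(f,f').
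$$
Both functions are continuous, $F_1$ is convex in $\mu$, and $F_2$ is linear in $w$. The map
$$
(\mu,w)\mapsto\arg\min F_1(\cdot,w)\times\arg\min F_2(\mu,\cdot)
$$
therefore has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(\mu^*,w)$. Write $d=d_{\mu^*}$. Then $F_1(\mu^*,w)=\mathrm{dec}^o_\lambda(w;\mathcal M')$, and every $f$ with $w_f>0$ minimizes $\sum_{f'}\bar\rho_{f'}d(\cdot,f')$ over $\mathcal M$.

Fix such an $f$, a model $g$, and $\rho$ with $\gamma=\|\rho-\bar\rho\|_{\mathrm{TV}}\le1/4$. The pointwise minimum $\sigma=\min\{\rho,\bar\rho\}$ has mass $1-\gamma$. By the triangle inequality, $d(f,f')-d(g,f')$ is at least $d(f,g)-2d(g,f')$, and also at least $-d(f,g)$. Using the first bound on $\sigma$ and the second on $\bar\rho-\sigma$,
$$
0\ge\sum_{f'}\bar\rho_{f'}\big(d(f,f')-d(g,f')\big)\ge(1-2\gamma)\,d(f,g)-2\sum_{f'}\rho_{f'}\,d(g,f').
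$$
So $d(f,g)\le4\sum_{f'}\rho_{f'}d(g,f')$, and Jensen's inequality gives $d(f,g)^2\le16\,\mu^*I_\rho e_g$. Averaging over $f\sim w$ yields $\mu^*I_we_g\le16\,\mu^*I_\rho e_g$. For $g\in\mathcal M'$ we conclude that
$$
\mu^*\Delta e_g-16\lambda\,\mu^*I_\rho e_g\le F_1(\mu^*,w)=\mathrm{dec}^o_\lambda(w;\mathcal M').\qquad ∎
$$

### C.2 Proof of Lemma 6

For the first part, convexity gives $D_{\mathrm{KL}}(M_g(\pi)\|M_w(\pi))\le\kappa I_w(\pi,g)$. Every $\nu$ that is feasible in (3) is therefore feasible for the KL program at radius $\epsilon\sqrt\kappa$.

For the second part we use the following inequality (Foster et al., 2021, Lemma A.10). If two densities satisfy $p\le Vq$, then
$$
D_{\mathrm{KL}}(p\|q)\le(2+\log V)\int(\sqrt p-\sqrt q)^2 . \tag{9}
$$
Let $m=\lceil\epsilon^{-2}\log(3K)\rceil$, so that $L=2+\log m$. Take any $D>\mathrm{dec}^{\mathrm{KL}}_{\epsilon\sqrt L}$ and set $\lambda=D/(L\epsilon^2)$. Fix $w$, and let $a=\mathrm{dec}^o_{32L\lambda}(w)$. By the minimax theorem, there is $\nu\in\mathscr P(\mathcal M)$ with $e_\pi(\Delta-32L\lambda I_w)\nu\ge a$ for all $\pi$.

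Let $\hat\nu$ be the empirical distribution of $m$ independent draws from $\nu$. A variable $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ and $\mathbb Ee^X\le e^{2\mathbb EX}$. By Markov's inequality, each of the $2K$ inequalities
$$
e_\pi\Delta\hat\nu\ge\tfrac12e_\pi\Delta\nu-\epsilon^2,\qquad e_\pi I_w\hat\nu\le2e_\pi I_w\nu+\epsilon^2
$$
fails with probability at most $e^{-m\epsilon^2}\le1/(3K)$. Fix a realization $\hat\nu$ for which all of them hold.

For $g$ in the support of $\hat\nu$, the density of $M_g(\pi)$ is at most $m$ times that of $M_{\hat\nu}(\pi)$. We apply (9), the convexity of the squared Hellinger distance, and the bound $h(\pi,g,g')\le2I_w(\pi,g)+2I_w(\pi,g')$ to get
$$
\sum_g\hat\nu_gD_{\mathrm{KL}}(M_g(\pi)\|M_{\hat\nu}(\pi))\le2L\sum_{g,g'}\hat\nu_g\hat\nu_{g'}h(\pi,g,g')\le8L\,e_\pi I_w\hat\nu .
$$
By (4), the KL offset DEC with multiplier $\lambda$ and reference $\hat\nu$ is at most $D$. Letting its max-player use $\hat\nu$ gives
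$$
D\ge\min_\pi e_\pi(\Delta-8L\lambda I_w)\hat\nu\ge a/2-\epsilon^2-8D .
$$
Thus $a\le18D+2\epsilon^2$, and (3) gives $\mathrm{dec}^{ac}_\epsilon(w)\le[a]_++32D\le50D+2\epsilon^2$. Let $D$ decrease to $\mathrm{dec}^{\mathrm{KL}}_{\epsilon\sqrt L}$. ∎

### C.3 Proof of Theorem 2

Localizing the class by a confidence set is an idea of Foster et al. (2021, 2023). The latter also identify the difficulty that arises when the constraint excludes every remaining model, which is the second case below.

**Lemma 7.** Let Assumption 1 hold. Suppose that $\hat\mu\in\mathscr P(\Pi)$ and a nonempty set $\mathcal M'\subseteq\mathcal M$ satisfy $\hat\mu\Delta e_g\le\alpha$ and $r_g^*-r_{g'}^*\le\alpha$ for all $g,g'\in\mathcal M'$. If $\lambda\ge2\alpha/\epsilon^2+3/\epsilon$, then $\mathrm{dec}^o_\lambda(w;\mathcal M')\le\mathrm{dec}^c_\epsilon$ for every $w\in\mathscr P(\mathcal M)$.

*Proof.* Assumption 1 and Jensen's inequality give $|\mu(r_g-r_w)|\le\sqrt{2\mu I_we_g}$ for every $\mu$. Fix $w$ and $D>\mathrm{dec}^c_\epsilon$. Choose $\mu$ with value at most $D$ in the constrained program for $w$, and write $i_g=\mu I_we_g$.

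First suppose that some $g_0\in\mathcal M'$ has $i_{g_0}\le\epsilon^2$. Every $g$ with $i_g\le\epsilon^2$ satisfies $\mu\Delta e_g\le D$. Every other $g\in\mathcal M'$ satisfies
$$
\mu\Delta e_g=(r_g^*-r_{g_0}^*)+\mu\Delta e_{g_0}+\mu(r_{g_0}-r_g)\le\alpha+D+2\sqrt{2i_g}\le D+\lambda i_g .
$$

Otherwise, let $\mu'=(\mu+\hat\mu)/2$ and $i'_g=\mu'I_we_g$, so that $i_g'>\epsilon^2/2$ for all $g\in\mathcal M'$. We have $(\hat\mu-\mu)r_w\le r_w^*-\mu r_w\le D$. By concavity of the square root,
$$
\mu'\Delta e_g=\hat\mu\Delta e_g+\tfrac12(\hat\mu-\mu)r_g\le\alpha+D/2+\sqrt{2i'_g}\le D+\lambda i'_g .
$$
In both cases $\mathrm{dec}^o_\lambda(w;\mathcal M')\le D$. ∎

*Proof of Theorem 2.* We first check the earlier lemmas for the modified algorithm. Lemmas 2 and 4 are unaffected. Lemma 3 holds, with the same proof, for every model that has not been discarded.

In Lemma 5, discarding can only decrease $\|W\|_1$, so a completed epoch still has $\sum_t\log G_t>8\beta$. There are at most $\log_2(2n)$ additional segments. They add at most $\frac12\log(2n)\le\beta/2$ to the right-hand side of (7), which stays below $8k\beta$. So Lemma 5 holds as well.

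Set
$$
D_t=\mathrm{dec}^c_{300\sqrt{\beta/t}},\qquad \lambda^*=\max\Big\{1,\ \sqrt{n/\beta},\ \frac{48}\beta\sum_{t=1}^nD_t\Big\}.
$$
Consider a segment with multiplier $\lambda>\lambda^*$ that starts in round $s+1\le n$. Since $\lambda_1=1$, we have $s\ge1$. Let $\mathcal M'$ be the set of models that remain after round $s$, and let $\hat\mu$ be the empirical distribution of $\pi_1,\dots,\pi_s$.

For $g,g'\in\mathcal M'$, Lemma 3 gives $\hat\mu\Delta e_g\le57\lambda\beta/s$. The triangle inequality gives
$$
\sum_{t\le s}h(\pi_t,g,g')\le2E_s(g)+2E_s(g')\le24\beta .
$$
By Assumption 1 and $\lambda\ge\sqrt{s/\beta}$,
$$
r_g^*-r_{g'}^*\le\hat\mu\Delta e_g+\hat\mu(r_g-r_{g'})\le57\lambda\beta/s+\sqrt{48\beta/s}\le64\lambda\beta/s=:\alpha .
$$
For $\epsilon=200\sqrt{\beta/s}$ we have $2\alpha/\epsilon^2+3/\epsilon\le(0.0032+0.015)\lambda\le\lambda/48$. Lemma 7 therefore gives $\sup_w\mathrm{dec}^o_{\lambda/48}(w;\mathcal M')\le\mathrm{dec}^c_\epsilon$.

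Every round $t$ of the segment satisfies $t\le2s$, because of the additional resets. Hence $\mathrm{dec}^c_\epsilon\le D_t$. Since $\nu_t$ is supported on $\mathcal M'$, Lemma 1 provides a distribution $\mu^*$ that satisfies (6).

By Lemmas 5 and 2, with probability at least $1-4e^{-\beta}$ we have $\lambda_n\le2\lambda^*$ and $E_n(f^*)\le6\beta$. On this event $f^*$ is not discarded, and Lemma 3 gives
$$
\mathrm{Reg}_n\le114\max\Big\{\beta,\ \sqrt{n\beta},\ 48\sum_tD_t\Big\}.
$$
The term $\beta$ can be dropped, because $\mathrm{Reg}_n\le n\le\sqrt{n\beta}$ when $n\le\beta$. The failure event contributes at most $4ne^{-\beta}\le2$ to the expectation. ∎

## D Proof of Theorem 3

*Construction.* Let $\mathcal M=\{1,\dots,N\}$ and $\Pi=\{1,\dots,K/2\}\times\{0,1\}$. A decision $(j,b)$ consists of a test $j$ and a guess $b$. Fix labels $b_g\in\{0,1\}$, with each value taken by half of the models, and let $r_g(j,b)=\mathbf 1\{b=b_g\}$.

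Draw $f^*$ uniformly. Independently, draw a uniform test $j_g$ for each model $g$, which we call its *mark*. Observations are deterministic. A model $g\ne f^*$ returns the symbol $g$ on test $j_g$ and $0$ on all other tests. The model $f^*$ always returns $0$, and it is also the true model.

*The DEC.* Fix a realization of this problem, and let $A=\{j_g:g\ne f^*\}$. Then $|A|\le m:=\min\{K,N\}$, and any two models return different symbols on some test in $A$.

Given $w$, let $\mu$ draw $j$ uniformly from $A$ and set $b=b_f$ with $f\sim w$. For every $g$,
$$
\mu\Delta e_g\le1-w_g\le m\,\mu I_we_g .
$$
So $\mathrm{dec}^o_m(w)\le0$, and (3) gives $\mathrm{dec}^{ac}_\epsilon\le m\epsilon^2$.

*The regret.* Fix a round $t$. Consider an auxiliary run with the same internal randomness, in which all observations are $0$ and queries are answered as if every model, including $f^*$, carried its mark. If the algorithm is undefined on such a history, extend it arbitrarily within its budget. The auxiliary run is independent of $f^*$. It agrees with the real run until it *finds* the mark of $f^*$, that is, until it queries $f^*$ at the test $j_{f^*}$.

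Fix a model $g$, and condition on the internal randomness and all other marks. Until it finds the mark of $g$ or chooses $\pi_t$, the auxiliary run queries $g$ on a fixed list of $l\le K/2$ distinct tests. It finds the mark with probability $2l/K$. Its expected number of queries to $g$ is at least
$$
\sum_{i=1}^l\Big(1-\frac{i-1}{K/2}\Big)\ge\frac l2 .
$$
The probability of finding the mark is thus at most $4/K$ times the expected number of queries to $g$. Summing over $g$, the expected number of marks found before $\pi_t$ is chosen is at most $4Qt/K$.

By independence, the mark of $f^*$ is among them with probability at most $4Qt/(KN)$, and the auxiliary guess differs from $b_{f^*}$ with probability $1/2$. In the real run, therefore,
$$
\mathbb E[\Delta(\pi_t,f^*)]\ge\frac12-\frac{4Qt}{KN}\ge\frac14\qquad\text{for } t\le\frac{KN}{16Q}.
$$
Summing over $t\le n$ proves the bound on average over the random problem, and hence for at least one realization. ∎
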